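# Privacy Is Not Compatible with Truthfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a social welfare problem can be solved well by a truthful mechanism, and also by a differentially private one. Can a single mechanism do both? The general constructions of Xiao and of Huang and Kannan suggest that it can, at least with payments. We show that it cannot.

The counterexample is the location of one facility on a tree, with $n$ players who have private locations and weights. Truthfulness alone costs no welfare, and $(\varepsilon,\eta)$-differential privacy alone costs $O(\log(n/\eta)/\varepsilon)$ on every tree. Yet on one fixed tree, every truthful $(\varepsilon,\eta)$-private mechanism loses at least $(1-3n\sqrt\eta)n$, where $n$ is the loss from ignoring the players altogether. This holds for every $\varepsilon$, for truthfulness in expectation, and with arbitrary payments. Without payments the weights are unnecessary, and the impossibility holds in the optimal range $\eta=o(1/n)$.

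For slightly perturbed valuations, we obtain the same separation on trees of polynomial depth, even against mechanisms that leave a small inverse-polynomial gain from lying. Finally, among the four regimes given by pure or approximate privacy, with or without money, we show that the two requirements are always compatible in exactly one.

## 1 Introduction

A mechanism that acts on personal data should protect that data, and it should give people a reason to report it correctly. Xiao [17] proposed studying these requirements together. He called a mechanism *PTE* if it is differentially private, exactly truthful, and approximately efficient.

The general results on PTE mechanisms have been positive. Xiao showed how to make truthful mechanisms private when there are few types. Huang and Kannan [10] showed that the exponential mechanism for social welfare becomes truthful with suitable payments, and that in several applications truthfulness then costs nothing beyond what privacy already costs.

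These constructions pay for the number of types or the number of outcomes. Approximate differential privacy can often avoid both costs, and the constructions do not tell us whether a truthful mechanism can avoid them too.

**The compatibility question** Xiao concluded by asking whether PTE mechanisms can always be as efficient as non-private ones. Some problems cannot be solved privately even when everyone is honest [9], so we give the PTE mechanism an easier task. If truthfulness and privacy are each achievable at small cost, are they achievable together at *any* non-trivial cost?

We show that the answer is no. The game is a direct generalization of Xiao's running example, facility location on a line: we replace the line by a tree.

## 2 Our results

### 2.1 Our model

The *loss* of a mechanism is its worst-case additive shortfall in expected social welfare. Truthfulness means truthfulness in expectation. Only the outcome has to be private, and payments are unrestricted. Section 3 gives the formal definitions.

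A *tree* is a finite or countable rooted tree $X$ with positive edge lengths, in which every vertex is within distance $1$ of the root $o$. In the game $\mathsf{W\text{-}TREE}(X)$, a type consists of a weight $c\in[0,1]$ and a vertex $x$. An outcome is a vertex $s$, and
$$v((c,x),s)=c\,(1-d(x,s)).$$
The game $\mathsf{TREE}(X)$ is the special case in which all weights are $1$. In both games, always outputting the root has loss at most $n$.

Let $B_T$ be the complete binary tree with $T$ levels of edges, each of length $1/T$. Let $B_*$ be obtained by joining $B_1,B_2,\dots$ at their roots.

### 2.2 Facility location on a tree has no PTE mechanism

Each requirement is cheap on its own.

**Theorem 2.1.** *For every tree $X$, the game $\mathsf{TREE}(X)$ has a truthful moneyless mechanism with loss $0$, and $\mathsf{W\text{-}TREE}(X)$ has a truthful mechanism with loss $0$. For all $\varepsilon,\eta\in(0,\frac12]$, both games have an $(\varepsilon,\eta)$-private mechanism with loss $O(\log(n/\eta)/\varepsilon)$.*

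Our main theorem says that together they make the reports useless in the worst case.

**Theorem 2.2.** *For all $n\ge1$, $\varepsilon\ge0$ and $\kappa\in(0,1)$ there is a $T$ such that the following holds for every tree $X$ containing $B_T$ as a rooted subtree, and every $\eta\ge0$.*

1. *Every truthful $(\varepsilon,\eta)$-private mechanism for $\mathsf{W\text{-}TREE}(X)$, with any payments, has loss at least $(1-3n\sqrt\eta-\kappa)n$.*
2. *Every truthful $(\varepsilon,\eta)$-private moneyless mechanism for $\mathsf{TREE}(X)$ has loss at least $(1-2n\eta-\kappa)n$.*

*In particular, on the single tree $B_*$ both bounds hold with $\kappa=0$, for all $n$ and $\varepsilon$.*

The range of $\eta$ in the second part is optimal. Running the truthful mechanism on $k$ random players is $(0,k/n)$-private and has loss $O(n/\sqrt k)$ (Appendix A). So the best loss of a truthful private moneyless mechanism for $\mathsf{TREE}(B_*)$ is $(1-o(1))n$ when $\eta=o(1/n)$, and $o(n)$ when $\eta=\omega(1/n)$. In the latter range, the definition of privacy permits publishing some players' data outright.

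**The idea of the proof** Suppose the players are at slightly different depths along one branch. A private mechanism cannot always follow the branch as far as the players, because the point where it stops would reveal someone's location. It sometimes has to stop a little short, which costs almost no welfare.

Truthfulness makes these small errors accumulate. We walk the population from the root to a random leaf, through configurations at which the mechanism stops short. If the players' welfare improved along the way, they could gain by reporting their next location early. Payments cannot prevent this, because a price that is right for one weight is wrong for another. So at the leaf, the players do essentially no better than they would with the facility at the root.

### 2.3 Shallow trees and approximate truthfulness

Theorem 2.2 uses Ramsey's theorem, and for fixed $\varepsilon,\kappa$ its $T$ is a tower of height $O(n)$. It also assumes exact truthfulness. Both limitations disappear if valuations may contain a small idiosyncratic term.

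In the game $\mathsf{P\text{-}TREE}_n$, the tree is $B_T$ with $T=n^{14}$. A type is $(c,x,z)$ with $z:B_T\to[-\frac1n,\frac1n]$, and its valuation is $c(1-d(x,s))+z(s)$. VCG has loss $0$ in this game. The private mechanism of Theorem 2.1 can ignore $z$ at an additional loss of $2$.

**Theorem 2.3.** *Let $\varepsilon\le n$. Every $(\varepsilon,\eta)$-private mechanism for $\mathsf{P\text{-}TREE}_n$, with any payments, in which no player can gain more than $n^{-32}$ by lying has loss at least $(1-O(n\sqrt\eta+n^{-1/2}))\,n$.*

McSherry and Talwar [11] observed that privacy itself limits the gain from lying to $O(\varepsilon+\eta)$. Taking $\varepsilon=n^{-1/2}$ and $\eta=n^{-3}$ gives gain $O(n^{-1/2})$ and loss $O(\sqrt n\log n)$. Theorem 2.3 shows that an inverse-polynomial gain is unavoidable. We have not optimized the exponents.

### 2.4 When compatibility holds

Fix a regime: pure privacy or approximate privacy with negligible $\eta$, and payments allowed or forbidden. Consider social welfare games that have truthful mechanisms with loss $o(n)$ and, for every $\varepsilon>0$, private mechanisms with loss $o(n)$. Call the regime *compatible* if every such game has, for every $\varepsilon>0$, truthful private mechanisms with loss $o(n)$.

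**Corollary 2.4.** *Exactly one of the four regimes is compatible.*

| | With money | Without money |
|---|---|---|
| Pure privacy | compatible (Proposition 7.1) | incompatible (Proposition 7.2) |
| Approximate privacy | incompatible (Theorem 2.2, part 1) | incompatible (Theorem 2.2, part 2) |

The first row is much easier than the second. Its positive entry is a short consequence of [10], and its negative entry uses an artificial game.

### 2.5 Comparison with related work

**Truthful private mechanisms** Xiao's transformation [17] adds loss $O(q\log(q/\eta)/\varepsilon)$ for $q$ types. Chen et al. [5] give related mechanisms for discrete problems in which players value privacy. The mechanism of Huang and Kannan [10] has loss $O(\log|S|/\varepsilon)$ for outcome set $S$. In $\mathsf{P\text{-}TREE}_n$ we have $\log|S|=\Theta(n^{14})$, so truthfulness forces a loss polynomial in $\log|S|$ where privacy alone does not. Nissim, Smorodinsky and Tennenholtz [13] obtain exact truthfulness from the exponential mechanism but give up privacy.

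Both [13] and [17] exhibit particular private mechanisms that are untruthful, and [17] has further negative results when leakage enters the players' utilities. Our bounds cover all mechanisms and use ordinary utilities. We know of no earlier game in which each requirement permits loss $o(n)$ but their conjunction does not.

**Privacy without incentives** Private facility location is studied by Gupta et al. [9] and, on the line with a fairness objective, by Fish et al. [7]. Ghazi et al. [8] study private counting on trees. The private mechanism in Theorem 2.1 follows a pattern from Beimel, Nissim and Stemmer [2]: choose a scale privately, then release an answer that is stable at that scale. The truthfulness of the median on trees is classical [16].

**Techniques** Lemma 5.2 adapts the impossibility of privately finding an interior point, due to Bun et al. [4], in the Ramsey-theoretic form of Bun [3] and Alon et al. [1]. Claim 5.4 is an envelope argument in the style of Myerson [12] and Rochet [15]. Sections 6 and 7 use the fact that private algorithms cannot overfit independent inputs [6]. The main new step is Lemma 5.3, which uses truthfulness to turn an arbitrarily small local error into a total loss of welfare.

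## 3 Preliminaries

**Games** A game has a type space $Q$, a countable outcome set $S$, and a valuation $v:Q\times S\to[-1,1]$. (In $\mathsf{P\text{-}TREE}_n$ the range is larger by $1/n$ on each side, which is immaterial.) The social welfare on input $\underline t\in Q^n$ is $w(\underline t,s)=\sum_iv(t_i,s)$.

**Mechanisms** A mechanism maps $\underline t$ to a random outcome $M(\underline t)$ and expected payments $p_i(\underline t)\in\mathbb R$. It is *moneyless* if all payments are zero. Its loss is
$$\sup_{\underline t}\Big(\sup_sw(\underline t,s)-\mathbb E\,w(\underline t,M(\underline t))\Big).$$
It is *$\gamma$-truthful* if for all $\underline t$, $i$ and $t'$,
$$\mathbb E\,v(t_i,M(\underline t))-p_i(\underline t)\ \ge\ \mathbb E\,v(t_i,M(\underline t^{-i},t'))-p_i(\underline t^{-i},t')-\gamma .$$
It is *truthful* if this holds with $\gamma=0$.

Fix the other reports, and let $s,s'$ be the outcomes when a player reports $t,t'$. Adding the two truthfulness constraints cancels the payments and gives *weak monotonicity*:
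$$\mathbb E[v(t',s')-v(t,s')]\ \ge\ \mathbb E[v(t',s)-v(t,s)]-2\gamma. \tag{3.1}$$

**Differential privacy** $M$ is *$(\varepsilon,\eta)$-private* if $\Pr[M(\underline t)\in E]\le e^\varepsilon\Pr[M(\underline t')\in E]+\eta$ for all $E\subseteq S$ and all $\underline t,\underline t'$ differing in one coordinate. Privacy is *pure* if $\eta=0$.

**Ramsey's theorem** For all $k,h,q$ there is an $N$ with the following property [14]. Every coloring of the $k$-subsets of an $N$-set with $q$ colors admits an $h$-set whose $k$-subsets all have the same color.

## 4 Truthfulness alone and privacy alone

Write $u\preceq s$ if $u$ is $s$ or an ancestor of $s$. For $u\ne o$, let $\ell_u$ be the length of the edge above $u$. The *margin* $m_u$ is the total weight of the players in the subtree of $u$, minus the total weight of the others. Moving the facility down one edge at a time gives
$$w(\underline t,s)-w(\underline t,o)=\sum_{o\ne u\preceq s}\ell_um_u. \tag{4.1}$$
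Margins do not increase going down the tree, and two disjoint subtrees cannot both have positive margin. So the root and the vertices of positive margin form a finite path. Its last vertex, the *median*, maximizes welfare by (4.1).

> **Algorithm 4.1.** A private mechanism for $\mathsf{W\text{-}TREE}(X)$.
>
> Set $\eta_0=\min(\eta,1/n)$, $\rho=\frac4\varepsilon\ln\frac{n+1}{\eta_0}$ and $\tau=\rho+3$.
>
> 1. For $1\le j\le n$, let $u_j$ be the shallowest vertex with positive margin and $d(o,u_j)\ge j/n$, and let $\bar m_j$ be its margin. If there is none, set $u_j=o$ and $\bar m_j=0$. Set $u_0=o$, $\bar m_0=\infty$ and $\bar m_{n+1}=-\infty$.
> 2. Choose $j\in\{0,\dots,n\}$ with probability proportional to $e^{\varepsilon q_j/4}$, where $q_j=\min(\bar m_j-\tau,\ \tau-\bar m_{j+1})$.
> 3. Output $u_j$.

*Proof of Theorem 2.1.* **Truthfulness.** With unit weights, the path to the median includes an edge exactly when a strict majority reports a location below it. A truthful report supports exactly those edges that benefit the player, so the median is truthful. With private weights, use the median with VCG payments.

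**Privacy.** We now analyze Algorithm 4.1. For $1\le j\le n$, the number $\bar m_j$ is the maximum of $0$ and all margins at depth at least $j/n$. One player therefore changes it, and hence each score, by at most $2$. Step 2 is thus an $(\varepsilon,0)$-private exponential mechanism [11].

The largest $j$ with $\bar m_j\ge\tau$ has $q_j\ge0$. So, except with probability $\eta_0$, the chosen $j$ has $q_j\ge-\rho$. Call such a $j$ *good*. It satisfies $\bar m_j\ge3$ and $\bar m_{j+1}\le2\rho+3$.

If $j$ is good, then $u_j$ is the same vertex on every neighboring input: either $j=0$, or its margin stays positive. Hence the algorithm is $(\varepsilon,\eta_0)$-private.

**Efficiency.** The loss is the sum of $\ell_um_u$ over the vertices of positive margin strictly below $u_j$. Suppose $j$ is good. The vertices at depth less than $(j+1)/n$ have total edge length at most $1/n$, so they contribute at most $1$. The others contribute at most $2\rho+3$. The event that $j$ is not good adds at most $\eta_0n\le1$ to the expected loss. ∎

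## 5 Truthfulness and privacy together

### 5.1 Blind mechanisms

Let $X$ contain $B_T$, and let $\pi$ be a uniformly random leaf of $B_T$. For a *level* $y\in\{0,\dots,T\}$, let $\pi_y$ be the ancestor of $\pi$ that is $y$ edges from the root. For an outcome $s$, let $Z(s)$ be the largest $y$ with $\pi_y\preceq s$. Define the *gain*
$$g_y(s)=d(\pi_y,o)-d(\pi_y,s)=\tfrac2T\min(y,Z(s))-d(o,s).$$
The valuation of type $(c,\pi_y)$ is $c\,g_y$ plus a constant. We have $|g_y|\le1$, $g_y\le y/T$, and
$$0\le g_{y'}-g_y\le\tfrac{2(y'-y)}T\,\mathbf 1[Z>y]\qquad\text{for }y\le y'. \tag{5.1}$$
For a vector $\underline c$ of weights and a vector $\underline b$ of levels, $M(\underline c,\underline b)$ denotes the outcome when each player $i$ reports $(c_i,\pi_{b_i})$.

The following definition says that just above every level there is a tight cluster of players which the mechanism stops short of.

**Definition 5.1.** Let $\lambda\in(0,\frac12]$ and $\beta\ge0$. A mechanism $M$ is *$(\lambda,\beta)$-blind* if the following holds for every finitely supported distribution $\nu$ on $[\frac12,1]^n$ and every level $y\ge\lambda T$. There are an integer $D\in[1,y]$ and levels $b_1,\dots,b_n\in[y-\lambda D,\,y]$ such that
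$$\mathbb E_{\pi,\ \underline c\leftarrow\nu}\big[(g_y-g_{y-D})(M(\underline c,\underline b))\big]\le\beta\cdot\frac{2D}T .$$

**Lemma 5.2.** *For all $n$, $\varepsilon$ and integers $\Lambda\ge2$ there is a $T$ such that the following holds with $\lambda=1/\Lambda$. For every $X$ containing $B_T$ and every $\eta$, every $(\varepsilon,\eta)$-private mechanism for $\mathsf{W\text{-}TREE}(X)$ is $(\lambda,\ n\eta+\lambda)$-blind.*

**Lemma 5.3.** *Let $M$ be $(\lambda,\beta)$-blind.*

1. *If $M$ is $\gamma$-truthful, then for every $r\in(0,\frac12]$ and integer $K\ge n$, its loss is at least*
$$n\Big(1-r-\frac{2n\beta+12n^2\lambda+nT/K+8nTK\gamma}r\Big).$$
2. *If $M$ is truthful and moneyless, then its loss on inputs with unit weights is at least $n(1-2\beta-7n\lambda)$.*

We derive the main theorem first and then prove the two lemmas.

*Proof of Theorem 2.2.* Choose $\Lambda\ge56n^2/\kappa^2$, and take $T$ from Lemma 5.2.

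For part 1 we may assume $3n\sqrt\eta+\kappa<1$, so that $r=n\sqrt\eta+\kappa/2$ is at most $\frac12$. Apply Lemma 5.3 with $\gamma=0$ and $\beta=n\eta+\lambda$, and let $K\to\infty$. The loss divided by $n$ is at least
$$1-r-\frac{2n^2\eta}r-\frac{14n^2\lambda}r\ \ge\ 1-r-2n\sqrt\eta-\frac\kappa2\ =\ 1-3n\sqrt\eta-\kappa.$$

For part 2, extend the mechanism to weighted types by ignoring the weights. It remains truthful, moneyless and private. The two lemmas give loss at least $n(1-2n\eta-9n\lambda)$ on inputs with unit weights, and $9n\lambda\le\kappa$. ∎

### 5.2 Private mechanisms are blind

*Proof of Lemma 5.2.* Define $\xi>0$ by $(n(1+e^\varepsilon)+1)\xi=\lambda/2$. Let $N$ be given by Ramsey's theorem for $(n+1)$-subsets, target size $n+3$, and $(\lfloor1/\xi\rfloor+1)^{n+1}$ colors. Set $T=\Lambda^{N+1}$.

Fix $\nu$ and $y\ge\lambda T$, and consider the set of levels
$$Y=\{y-\Lambda^k:1\le k\le N\}.$$
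Distinct elements of $Y$ differ by at least $\Lambda$. We treat an $n$-subset $A\subseteq Y$ as a vector of levels by listing it in increasing order. For $x\in Y\setminus A$, let
$$F(A,x)=\Pr[Z(M(\underline c,A))\ge x],$$
where the probability is over $\pi$, $\underline c\leftarrow\nu$ and the mechanism.

Color each $(n+1)$-subset $B\subseteq Y$ by the list of numbers $\lfloor F(B\setminus\{x\},x)/\xi\rfloor$, as $x$ runs through $B$ in order. Ramsey's theorem gives a set $H\subseteq Y$ of size $n+3$ and numbers $f_0,\dots,f_n$ such that
$$f_j\le F(A,x)<f_j+\xi \tag{5.2}$$
whenever $A\cup\{x\}\subseteq H$ and exactly $j$ elements of $A$ exceed $x$.

**The case $j=0$.** Suppose $x>\max A$. Given $\pi_{\max A}$, the outcome is independent of the rest of $\pi$. There are at least $2^\Lambda$ equally likely values of $\pi_x$, and the outcome lies in the subtree of at most one of them. Hence $f_0\le2^{-\Lambda}\le\lambda/2$.

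**From $j-1$ to $j$.** Let $1\le j\le n$. Let $A_0$ consist of the $n-j$ smallest and the $j-1$ largest elements of $H$, and call the remaining four elements $x_1<x_2<x_3<x_4$. The inputs $A_0\cup\{x_2\}$ and $A_0\cup\{x_4\}$ differ in one player's report.

Consider the event $x_1\le Z<x_3$. By (5.2), it has probability at least $f_j-f_{j-1}-\xi$ on the first input, and at most $\xi$ on the second. Applying privacy for each fixed $\pi,\underline c$ and averaging gives
$$f_j-f_{j-1}\le\eta+(1+e^\varepsilon)\xi .$$

Summing over $j$ yields $f_n+\xi\le n\eta+\lambda$. Now let $x=\min H$ and $D=y-x$, and let $\underline b$ list the next $n$ elements of $H$. By the definition of $Y$, each $b_i$ lies in $[y-\lambda D,y]$. By (5.1), the expectation in Definition 5.1 is at most $\frac{2D}TF(\underline b,x)\le\frac{2D}T(n\eta+\lambda)$. ∎

### 5.3 Truthful blind mechanisms are inefficient

The next claim eliminates the payments. Averaged over her weight, a player who moves deeper can improve her gain only to the extent that the outcome follows her along the new stretch of the path.

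Let $c^k=1-r+kr/K$ for $0\le k\le K$.

**Claim 5.4.** *Let $M$ be $\gamma$-truthful. Fix $\pi$, a player, the other reports, and levels $a\le b$. Let $s_{k,x}$ be the outcome when the player reports $(c^k,\pi_x)$. Put $G_k(x)=\mathbb E\,g_x(s_{k,x})$ and $\bar G(x)=\frac1K\sum_{k=1}^KG_k(x)$. Then*
$$\bar G(b)-\bar G(a)\le\frac1r\,\mathbb E[(g_b-g_a)(s_{K,b})]+\frac2K+\frac{(2K+2)\gamma}r .$$

*Proof.* Let $U_k(x)$ be $c^kG_k(x)$ minus the payment for reporting $(c^k,\pi_x)$. The truthfulness constraints between adjacent weights give
$$\tfrac rKG_k(x)-\gamma\ \le\ U_{k+1}(x)-U_k(x)\ \le\ \tfrac rKG_{k+1}(x)+\gamma .$$
Sum the left inequality for $x=b$ and the right one for $x=a$. Since $|G_k|\le1$, we get
$$r\bar G(b)\le U_K(b)-U_0(b)+\tfrac{2r}K+K\gamma,\qquad r\bar G(a)\ge U_K(a)-U_0(a)-K\gamma. \tag{5.3}$$
Type $(c^0,\pi_b)$ can report $(c^0,\pi_a)$, and $g_b\ge g_a$. Hence
$$U_0(b)-U_0(a)\ge-\gamma .$$
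Type $(1,\pi_a)$ can report $(1,\pi_b)$. Hence
$$U_K(b)-U_K(a)\le\mathbb E[(g_b-g_a)(s_{K,b})]+\gamma .$$
Subtract the two inequalities in (5.3) and substitute these bounds. ∎

*Proof of Lemma 5.3.* We begin with part 1. Let $\mu$ be the uniform distribution on $\{c^1,\dots,c^K\}^n$. Let $\mu_i$ be $\mu$ with coordinate $i$ reset to $1$, and let $\nu=\frac1n\sum_i\mu_i$.

**The walk.** Set $y_0=T$. While $y_j\ge\lambda T$, let $D_j$ and $\underline b^j$ be given by blindness for $\nu$ and $y_j$, and set $y_{j+1}=y_j-D_j$. This stops after $R\le T$ steps, at a level $y_R<\lambda T$. Set $D_R=0$ and $\underline b^R=(y_R,\dots,y_R)$. Note that $\sum_jD_j\le T$, and that none of these choices depends on $\pi$.

Define
$$P_j=\mathbb E_{\pi,\ \underline c\leftarrow\mu}\big[g_{y_j}(M(\underline c,\underline b^j))\big].$$
Then $P_R\le y_R/T\le\lambda$. We will show that $P_0$ is also small.

**One step.** Fix $j<R$ and write
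$$\underline a=\underline b^{j+1},\qquad\underline b=\underline b^j,\qquad\Delta=g_{y_j}-g_{y_{j+1}},\qquad\theta_j=\tfrac{2\lambda}T(D_j+D_{j+1}).$$
For every $i$ we have $a_i\le y_{j+1}\le b_i\le y_j$. By (5.1), both $g_{y_{j+1}}-g_{a_i}$ and $g_{y_j}-g_{b_i}$ take values in $[0,\theta_j]$. Hence
$$|(g_{b_i}-g_{a_i})-\Delta|\le\theta_j. \tag{5.4}$$
Move the players from $\underline a$ to $\underline b$ one at a time. That is, for $0\le i\le n$ let
$$s_i=M(\underline c,(b_1,\dots,b_i,a_{i+1},\dots,a_n)).$$

Blindness controls only the last outcome $s_n$, but weak monotonicity extends this control to the others. Fix $\pi$ and $\underline c\in[\frac12,1]^n$. By (3.1) and (5.4),
$$\mathbb E\,\Delta(s_{i-1})\le\mathbb E\,\Delta(s_i)+2\theta_j+4\gamma .$$
Iterating this and using (5.4) once more, for $1\le i\le n$ we get
$$\mathbb E\,(g_{b_i}-g_{a_i})(s_i)\le\mathbb E\,\Delta(s_n)+2n\theta_j+4n\gamma. \tag{5.5}$$

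From now on expectations include $\pi$, and a subscript indicates the distribution of $\underline c$. Claim 5.4 for player $i$, averaged over $\pi$ and the other weights, gives
$$\mathbb E_\mu g_{b_i}(s_i)-\mathbb E_\mu g_{a_i}(s_{i-1})\le\frac1r\,\mathbb E_{\mu_i}(g_{b_i}-g_{a_i})(s_i)+\frac2K+\frac{(2K+2)\gamma}r. \tag{5.6}$$
Sum (5.6) over $i$. Since $g_{a_{i+1}}\le g_{b_i}$, the left sides add up to at least
$$\mathbb E_\mu g_{b_n}(s_n)-\mathbb E_\mu g_{a_1}(s_0)\ \ge\ P_j-\theta_j-P_{j+1}.$$
On the right, apply (5.5). Blindness gives $\sum_i\mathbb E_{\mu_i}\Delta(s_n)=n\,\mathbb E_\nu\Delta(s_n)\le2n\beta D_j/T$. Using $K\ge n$ to collect the terms in $\gamma$, we obtain
$$P_j-P_{j+1}\le\theta_j+\frac1r\Big(\frac{2n\beta D_j}T+2n^2\theta_j+8nK\gamma\Big)+\frac{2n}K .$$

**Summing the steps.** Since $\sum_j\theta_j\le4\lambda$ and $R\le T$,
$$P_0\le5\lambda+\frac{2n\beta+8n^2\lambda+8nTK\gamma}r+\frac{2nT}K. \tag{5.7}$$

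Consider the input $(\underline c,\underline b^0)$ with $\underline c\leftarrow\mu$. Every $b^0_i$ is at least $(1-\lambda)T$, so the outcome $\pi$ would give each player gain at least $1-2\lambda$. Any outcome $s$ gives each player gain at most $g_T(s)\le1$. The weights lie in $[1-r,1]$, so the expected loss on this random input is at least
$$n\big((1-r)(1-P_0)-2\lambda\big). \tag{5.8}$$
Substitute (5.7). Since $r\le\frac12$, we have $7\lambda\le4n^2\lambda/r$ and $2nT/K\le nT/(Kr)$, and part 1 follows.

**Without money.** For part 2, build the same walk with $\mu$ and $\nu$ both concentrated on unit weights. Truthfulness directly gives $\mathbb E\,g_{a_i}(s_i)\le\mathbb E\,g_{a_i}(s_{i-1})$. Therefore
$$\mathbb E\,g_{y_{j+1}}(s_i)\le\mathbb E\,g_{y_{j+1}}(s_{i-1})+\theta_j .$$
Summing over $i$ and adding $\mathbb E\,\Delta(s_n)$ gives $P_j\le P_{j+1}+n\theta_j+2\beta D_j/T$. Hence $P_0\le\lambda+4n\lambda+2\beta$. Now apply (5.8) with $r=0$. ∎

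## 6 Trees of polynomial depth

We keep Lemma 5.3 and obtain blindness in a different way. Each player's perturbation is a random walk down the tree, which hides a short move of the whole population. The walk must be clipped to be a legal type, and clipping could expose the move. Privacy rules this out: a private mechanism can rarely find a vertex where a given player's walk was clipped.

*Proof of Theorem 2.3.* We may assume that $n$ is large. Let $M$ be the mechanism, and put $\gamma=n^{-32}$, $L=n^2$ and $J=n^5$.

For each player $i$ and vertex $u\ne o$, draw $\zeta_{i,u}$ independently and uniformly from $\{-J,\dots,J\}$. Set
$$W_i(s)=\frac4T\sum_{o\ne u\preceq s}\zeta_{i,u}.$$
Write $[f]$ for the function $f$ clipped pointwise to $[-\frac1n,\frac1n]$.

Define a mechanism $\bar M$ for $\mathsf{W\text{-}TREE}(B_T)$ as follows. On reports $(c_i,x_i)$, it runs $M$ on the types $(c_i,x_i,[W_i])$ to obtain $s$. It charges player $i$ her payment in $M$ minus $[W_i](s)$. This mechanism is $\gamma$-truthful for every fixed value of the walks, and hence on average. Its loss exceeds that of $M$ by at most $2$.

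**Claim 6.1.** *$\bar M$ is $(n^{-3},\ 2n\eta+4n^{-2})$-blind.*

Given the claim, apply Lemma 5.3 with $K=n^{16}$ and $r=\sqrt{n^2\eta+1/n}$. (If $r>\frac12$, there is nothing to prove.) The loss of $\bar M$ is at least
$$n\Big(1-r-\frac{4n^2\eta+29/n}r\Big)\ge n(1-30r),$$
and the theorem follows. ∎

*Proof of Claim 6.1.* Given $y\ge n^{-3}T$, take $D=L$ and $\underline b=(y,\dots,y)$. Fix $\pi$ and $\underline c$, and let
$$\Delta(s)=(g_y-g_{y-L})(s)=\frac2T\sum_{k=y-L+1}^y\mathbf 1[\pi_k\preceq s],\qquad\sigma=\frac{2L}T .$$
Then $0\le\Delta\le\sigma$. We switch the players, one at a time, from
$$t_i=(c_i,\pi_y,[W_i])\qquad\text{to}\qquad t_i'=(c_i,\pi_{y-L},[W_i+2\Delta]).$$

**One switch.** Up to an additive constant,
$$v(t_i',\cdot)-v(t_i,\cdot)=(2-c_i)\Delta-E_i,\qquad\text{where }E_i=2\Delta-([W_i+2\Delta]-[W_i]).$$
We have $0\le E_i\le2\sigma$. Since $2\sigma\le\frac1{2n}$, the function $E_i$ vanishes outside the set $C_i=\{s:|W_i(s)|>\frac1{2n}\}$.

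Let $s$ and $s'$ be the outcomes before and after player $i$ switches. Apply (3.1) for fixed walks and then average. Since $2-c_i\ge1$, we get
$$\mathbb E\,\Delta(s)\le\mathbb E\,\Delta(s')+2\sigma\Pr[s\in C_i]+2\gamma. \tag{6.1}$$

By Hoeffding's inequality, any fixed vertex belongs to $C_i$ with probability at most
$$2\exp\Big(-\frac T{128n^2J^2}\Big)=2e^{-n^2/128}.$$
If we replace player $i$'s report by a fixed type, the outcome becomes independent of $W_i$. Applying privacy for each value of the walks therefore gives
$$\Pr[s\in C_i]\le2e^{\varepsilon-n^2/128}+\eta\le n^{-3}+\eta. \tag{6.2}$$

**After all switches.** The function $W_i+2\Delta$ is the walk obtained by adding $1$ to $L$ of the variables $\zeta_{i,u}$. So the shifted walks are jointly within statistical distance $nL/(2J+1)$ of the original walks. Combining this with (6.1) and (6.2),
$$\mathbb E\,\Delta(\bar M(\underline c,\underline b))\le\mathbb E\,\Delta\big(\bar M(\underline c,(y-L,\dots,y-L))\big)+\frac{\sigma nL}{2J+1}+2n\sigma(\eta+n^{-3})+2n\gamma .$$

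Now average over $\pi$. The outcome on the right depends on $\pi$ only through $\pi_{y-L}$. Its expected value of $\Delta$ is therefore at most $\frac2T\sum_{k\ge1}2^{-k}=\sigma/L$. The whole right side is at most $\sigma(2n\eta+4n^{-2})$. This holds for every $\underline c$, and so for every $\nu$. ∎

## 7 Pure differential privacy

We complete the proof of Corollary 2.4.

**Proposition 7.1.** *Suppose that a social welfare game has $(\varepsilon,0)$-private mechanisms with loss $o(n)$ for every $\varepsilon>0$. Then for every $\varepsilon>0$ it has truthful $(\varepsilon,0)$-private mechanisms, with payments, with loss $o(n)$.*

*Proof.* Fix $\alpha>0$. Choose $k$ and an $(\alpha,0)$-private mechanism $A$ on $k$ players with loss at most $\alpha k$. Let $\mu$ be its output distribution on some fixed input.

Given $\underline t\in Q^n$, sample $k$ of its entries independently and run $A$ on them. Let $\nu$ be the resulting outcome distribution. Applying privacy $k$ times gives $\nu\le e^{\alpha k}\mu$, so $\mathrm{KL}(\nu\|\mu)\le\alpha k$.

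The expected average value of the sampled players is at least $\sup_sw(\underline t,s)/n-\alpha$. Redrawing one input of $A$ changes its output distribution by at most $\alpha$ in statistical distance, and makes the output independent of the replaced player. Hence
$$\mathbb E_\nu w(\underline t,\cdot)\ge\sup_sw(\underline t,s)-3\alpha n .$$

Now output $s$ with probability proportional to $\mu(s)e^{\varepsilon w(\underline t,s)/4}$. This is $(\varepsilon,0)$-private. Among all distributions $P$, it maximizes $\mathbb E_Pw(\underline t,\cdot)-\frac4\varepsilon\mathrm{KL}(P\|\mu)$, and so it is truthful with VCG-type payments [10, Theorem 5 and Corollary 6]. Comparing it with $\nu$ bounds its loss by $3\alpha n+4\alpha k/\varepsilon$. Finally, let $\alpha$ tend to $0$ slowly enough with $n$. ∎

Without money, a game can make truthfulness depend on naming the reported types in the outcome. A similar effect underlies the loss of privacy in [13].

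**Proposition 7.2.** *There is a social welfare game with a truthful moneyless mechanism of loss $0$ and $(\varepsilon,0)$-private mechanisms of loss $1+O(1/\varepsilon)$, in which every truthful, moneyless, purely private mechanism has loss at least $n/6$ whenever $3$ divides $n$.*

*Proof.* An outcome is a pair $(x,F)$, where $x\in\{a,b\}$ and $F$ is a finite set of positive integers. Types $A$ and $B$ have valuations $\mathbf 1[x=a]$ and $\mathbf 1[x=b]$. Each integer $k\ge1$ is also a type, with valuation $\frac1k\mathbf 1[x=b\text{ or }k\in F]$.

Choosing $x$ by majority between $A$ and $B$, and letting $F$ list the reported integers, is truthful and optimal. The exponential mechanism over the two outcomes with $F=\{1,\dots,n\}$ has loss $1+O(1/\varepsilon)$.

For the lower bound, start with $n/3$ players of type $A$ and $2n/3$ of type $B$. Let $P=\Pr[x=b]$ on this input, so that the loss there is $(1-P)n/3$.

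Replace the players of type $B$ by integer types, one at a time. Since $F$ is finite, before each replacement we can choose $k$ with $\Pr[k\in F]$ arbitrarily small. By privacy, this probability is still arbitrarily small after the replacement. The new player could report $B$, so truthfulness implies that $\Pr[x=b]$ drops by at most this amount.

On the final input, choosing $x=b$ loses $n/3$. The loss of the mechanism is therefore at least $\max(P,1-P)\,n/3\ge n/6$. ∎

## 8 Conclusions

Privacy and truthfulness can each be nearly free and yet be impossible together, even for social welfare and even with payments. Hence no general transformation adds truthfulness to an approximately private mechanism while keeping the loss sublinear. Likewise, no general transformation adds privacy to a truthful mechanism, even when the problem is known to be privately solvable.

Two quantitative questions remain. With payments, our lower bound needs $\eta=o(1/n^2)$, while sampling succeeds only for $\eta=\omega(1/n)$. We also do not know how deep the tree must be for unperturbed valuations: Theorem 2.2 uses a tower, and Theorem 2.3 achieves polynomial depth using types with exponentially long descriptions. More broadly, it would be interesting to characterize the games that admit PTE mechanisms.

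## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proc. STOC*, 2019.

[2] A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *Proc. APPROX-RANDOM*, 2013.

[3] M. Bun. *New Separations in the Complexity of Differential Privacy*. PhD thesis, Harvard University, 2016.

[4] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *Proc. FOCS*, 2015.

[5] Y. Chen, S. Chong, I. A. Kash, T. Moran, and S. Vadhan. Truthful mechanisms for agents that value privacy. In *Proc. EC*, 2013. arXiv:1111.5472.

[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *Proc. STOC*, 2015.

[7] S. Fish, Y. A. Gonczarowski, J. Z. Tang, and S. Vadhan. Tradeoffs in privacy, welfare, and fairness for facility location. In *Proc. FORC*, 2026. arXiv:2604.10443.

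[8] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. arXiv:2212.11967, 2022.

[9] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *Proc. SODA*, 2010.

[10] Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *Proc. FOCS*, 2012. arXiv:1204.1255.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proc. FOCS*, 2007.

[12] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[13] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *Proc. ITCS*, 2012.

[14] F. P. Ramsey. On a problem of formal logic. *Proc. London Mathematical Society*, 30:264–286, 1930.

[15] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2):191–200, 1987.

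[16] J. Schummer and R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory*, 104(2):405–428, 2002.

[17] D. Xiao. Is privacy compatible with truthfulness? In *Proc. ITCS*, 2013. Cryptology ePrint Archive, Report 2011/005.

## A Sampling when $\eta$ is large

Choose $k$ players uniformly without replacement, and run the truthful mechanism of Theorem 2.1 on them. This is truthful for every sample. It is $(0,k/n)$-private, because each report is read with probability $k/n$.

To bound the loss, let $a_u$ be the total weight in the subtree of $u$ divided by $n$. Let $\hat a_u$ be the sampled weight in that subtree divided by $k$. Then $\mathbb E(\hat a_u-a_u)^2\le a_u/k$.

The edges crossing a given depth lead to disjoint subtrees, so their values $a_u$ sum to at most $1$. Over these edges, we therefore have $\mathbb E\max_u|\hat a_u-a_u|\le1/\sqrt k$. Since $m_u/n=2a_u-a_o$, the largest error in a normalized margin at that depth has expectation at most $3/\sqrt k$.

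Integrate over depths and apply (4.1). The sample estimates $(w(\underline t,s)-w(\underline t,o))/n$ uniformly in $s$, with expected error at most $3/\sqrt k$. Its optimum therefore has expected loss at most $6n/\sqrt k$. ∎
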